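# Online Semi-Infinite Linear Programming without Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online semi-infinite linear programming assume that constraint coefficients are bounded relative to the per-period budget. We remove this assumption. Suppose the coefficient functions lie in a space of dimension $q$ and the rewards have second moment at most $M^2$. A threshold policy then satisfies every constraint exactly and has regret at most $8M\sqrt{qT}$ under stochastic arrivals and $40M\sqrt{qT}$ under random permutation arrivals. The budgets are arbitrary, and the coefficients need not have a finite mean. The rate is optimal. For $q$ constraints with coefficient-to-budget ratio $\omega\in[16,\infty]$ and rewards in $[0,1]$, we show that the minimax regret is $\Theta\big(\sqrt{T\omega\log(1+q/\omega)}\big)$. Finally, under a linear error bound we replace the known $O(q\log T)$ guarantee by one that does not grow with $T$. It is $O(q)$ for bounded coefficients and $O(q^3)$ for arbitrary ones.

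## 1 Introduction

In an online semi-infinite linear program, each request offers a reward and consumes a function on a set $\mathcal S$ of constraints. Requests are accepted or rejected on arrival. Anonymous (2026) (see also Zong & Jiang, 2026) projects the constraints onto $q$ nonnegative basis functions. That paper proves $O(q\sqrt T)$ stochastic regret and $\widetilde O(q\sqrt T)$ random permutation regret, with projected violation of order $\sqrt T$. Under a linear error bound it proves $O(q\log T)$ regret with no projected violation.

These theorems need a finite *width* $\omega$, the largest ratio of a coefficient to the corresponding per-period budget. The width is large when some resource is scarce. It is infinite for unbounded inputs, which that paper examines only experimentally. Truncation does not recover the rate. With rewards at most one, discarding requests wider than $\omega$ can cost $qT/\omega$. Balancing this against the $O(\sqrt{\omega T\log q})$ bound implied by Kesselheim et al. (2014) gives only $\widetilde O(q^{1/3}T^{2/3})$.

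We use a different quantity that is always controlled: the *priced* consumption of an accepted request is at most its reward. When prices come from a logarithmic potential of the unspent budget, this alone limits how far the potential can move.

**Table 1:** Results for $q$ constraints, unit per-period budgets and rewards in $[0,1]$. The error-bound constant is suppressed.

| Work | Input model | Regret | Violation |
|---|---|---|---|
| Kesselheim et al. (2014) | both | $O(\sqrt{\omega T\log q})$ | $0$ |
| Anonymous (2026) | both | $\widetilde O(\omega^2q\sqrt T)$ | order $\sqrt T$ |
| Anonymous (2026) | stochastic, error bound | $O(\omega^2q\log T)$ | $0$ |
| This work | both | $\Theta(\sqrt{qT})$ for $\omega=\infty$ | $0$ |
| This work | both | $\Theta(\sqrt{T\omega\log(1+q/\omega)})$ | $0$ |
| This work | stochastic, error bound | $O(\min\{\omega^2q,\ q^3\})$ | $0$ |

**Contributions.** First, we prove $O(\sqrt{qT})$ regret in both input models, with no condition on the size of the coefficients or budgets (Theorems 1 and 2). The policy is exactly feasible, even for a continuum of constraints, and allows heavy-tailed rewards.

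Second, we determine the minimax regret as a function of the width (Theorems 3 and 4). It matches the best known bound at small width and is of smaller order once $\omega\ge q^{1-o(1)}$.

Third, under the linear error bound we obtain regret independent of both horizon and width (Theorem 5). We also show that the remaining condition on the rewards cannot be dropped (Proposition 2).

**Relation to prior work.** The general-purpose guarantees for online LP that we know of all depend on the width, either explicitly or through a large-budget condition. Constant regret is known for finitely many request types, with constants that depend on those types (Chen et al., 2024; Li & Zhang, 2026). Our potentials are classical interior-point barriers. Appendix A discusses these works and the origin of each tool.

## 2 Problem Formulation

Let $\mathcal S$ be compact and let $d:\mathcal S\to(0,\infty)$ be continuous. In period $t$ the policy sees a reward $r_t\ge0$ and a continuous function $a_t\ge0$, and chooses $x_t\in[0,1]$. Inequalities between functions are pointwise. The benchmark is
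$$\mathrm{OPT}=\max\Big\{\sum_{t=1}^T r_tx_t:\ \sum_{t=1}^T a_tx_t\le Td,\ x\in[0,1]^T\Big\}.$$
A policy is *feasible* if it satisfies these constraints on every sample path. Its reward is $R=\sum_tr_tx_t$, and its regret is $\mathrm{Reg}_T=\mathbb E[\mathrm{OPT}-R]$.

**Definition 1 (Input models).** In the *stochastic model*, requests are i.i.d. with unknown law $\mathcal P$. In the *random permutation model*, a fixed multiset of $T$ requests arrives in uniformly random order, and $\mathcal P$ denotes its empirical law.

We assume that $d$ and all $a_t$ belong to a known $q$-dimensional space $\mathcal F\subseteq C(\mathcal S)$. Section 3.2 relaxes this.

The projected problem of Anonymous (2026) is the case $\mathcal S=[q]$ and $\mathcal F=\mathbb R^q$, with their $c_t$ and $d_\Phi$ as coefficients and budget. Its optimum dominates the original semi-infinite optimum (their Lemma 1). Our bounds therefore apply to their regret, with zero projected violation.

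## 3 Potentials on the Cone of Nonnegative Functions

Let $K=\{e\in\mathcal F:e\ge0\}$. Its interior consists of the strictly positive functions. Prices belong to the dual cone $K^*$, the linear functionals that are nonnegative on $K$.

A *rule* is a measurable function $h(r,a)\in[0,1]$. For $b\in K$, define the fluid value
$$V(b)=\sup\{\mathbb E_{\mathcal P}[rh]:\ \mathbb E_{\mathcal P}[ah]\le b\}.$$
The following facts are standard for bounded data. We need them without integrability of $a$.

**Lemma 1 (Fluid bridge).** *The function $V$ is concave and nondecreasing, and in both input models:*

1. *Any feasible decisions, online or not, satisfy $\mathbb ER\le TV(\bar a)$, where $\bar a=T^{-1}\mathbb E\sum_ta_tx_t$. In particular, $\mathbb E\,\mathrm{OPT}\le TV(d)$.*
2. *For all $w\in K^*$, $V(b)\le\langle w,b\rangle+\mathbb E(r-\langle w,a\rangle)^+$.*
3. *If $\mathbb Er<\infty$ and $b>0$, then some rule attains $V(b)$ and some $w$ gives equality in part 2.*

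All our upper bounds are proved for $TV(d)-\mathbb ER$, which dominates the regret.

### 3.1 Logarithmic Potentials

**Definition 2.** A *potential of degree $\nu$* is a differentiable concave function $L$ on $\operatorname{int}K$, with gradients in $K^*$, such that:

- **(P1)** $L(\tau Q)=L(Q)+\nu\log\tau$ for $\tau>0$.
- **(P2)** If $a\in K$ and $u=\langle\nabla L(Q),a\rangle<1$, then $Q-a\in\operatorname{int}K$ and $L(Q-a)\ge L(Q)+\log(1-u)$.

**Lemma 2.** *For every $\mathcal F$, the function $L(Q)=-\log\int_{K^*}e^{-\langle w,Q\rangle}dw$ is a potential of degree $q$. For $\mathcal S=[q]$, so is $\sum_j\log Q_j$. For quadratic forms on the unit sphere of $\mathbb R^n$, $\log\det Q$ is a potential of degree $n$.*

### 3.2 From Approximate to Exact Constraints

Coefficients outside $\mathcal F$ can be approximated from above. The basis of $\mathcal F$ need not be nonnegative.

**Proposition 1.** *Let $d\in\mathcal F$. Suppose a fixed measurable map sends each coefficient $a$ to some $a'\in\mathcal F$ with $a\le a'\le(1+\epsilon)a+\epsilon d$. A policy feasible for the $a'_t$ is feasible for the $a_t$, and the replacement lowers $TV(d)$ by at most $2\epsilon TV(d)$.*

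## 4 A Width-Independent First-Order Algorithm

Our only assumption concerns the rewards.

**Assumption 1.** There are $p\in(1,2]$ and $M>0$ such that $\mathbb E_{\mathcal P}[r^ph]\le M^p$ for every rule with $\mathbb E_{\mathcal P}[ah]\le d$.

It suffices that $\mathbb Er^p\le M^p$. If $r\le\bar r$, one can take $p=2$ and $M=\bar r$.

Both of our main algorithms track the *unspent budget*
$$Q_t=td-\sum_{i<t}a_ix_i,\qquad Q_t^+=Q_t-a_tx_t .$$

> **Algorithm 1: Potential pricing**
>
> **Input:** budget $d$, a potential $L$ of degree $\nu$, and $p,M$. For $t=1,2,\dots$:
>
> 1. Set $\eta_t=\frac M2(t/\nu)^{1/p}$ and $w_t=\eta_t\nabla L(Q_t)$.
> 2. Observe $(r_t,a_t)$ and compute the damped reward $\tilde r_t=\eta_t(1-e^{-r_t/\eta_t})$.
> 3. Set $x_t=\mathbf 1\{\tilde r_t>\langle w_t,a_t\rangle\}$.

The algorithm does not use $T$. For the projected problem its prices are $w_{t,j}=\eta_t/Q_{t,j}$, so a period takes $O(q)$ operations.

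**Lemma 3.** *Algorithm 1 keeps $Q_t^+>0$ for all $t$. Moreover, with $\bar a=T^{-1}\mathbb E\sum_ta_tx_t$ and $b=(d+\bar a)/2$,*
$$\mathbb ER\ \ge\ \sum_{t=1}^T\mathbb E\big[\langle w_t,b\rangle+(\tilde r_t-\langle w_t,a_t\rangle)^+\big]-4\nu\eta_T .\tag{1}$$

A direct telescoping argument would pay for the whole range $\nu\log T$ of the potential. Lemma 3 avoids this by comparing with the budget $b$, which lies halfway between $d$ and the algorithm's own mean consumption. By concavity of $V$, this change costs only a factor of two in regret.

**Theorem 1 (Stochastic arrivals).** *Under the stochastic model and Assumption 1, Algorithm 1 is feasible and, for every $T$,*
$$\mathrm{Reg}_T\le TV(d)-\mathbb ER\le 8M\nu^{1-1/p}\,T^{1/p}.$$
*In particular, $\mathrm{Reg}_T\le8M\sqrt{qT}$ when $p=2$ and $\nu=q$.*

## 5 Random Permutation Arrivals and Minimax Rates

Theorem 1 also shows that the offline value of a random subsample is close to its fluid value. Applying this to the requests that have yet to arrive handles random order, with no logarithmic loss.

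**Theorem 2 (Random permutation arrivals).** *Under the random permutation model and Assumption 1, Algorithm 1 is feasible and*
$$\mathrm{Reg}_T\le40M\nu^{1-1/p}\,T^{1/p}.$$

**Remark 1.** If $r\le\bar r$, then $p=2$ and $M^2=\bar r\,\mathrm{OPT}/T$ satisfy Assumption 1 in this model. Given $\mathrm{OPT}$ up to a constant factor, the competitive ratio is therefore $1-O(\sqrt{q\bar r/\mathrm{OPT}})$. No large-budget condition is needed.

A modified potential takes advantage of small width. Define
$$q_\omega=\omega\log(1+q/\omega),\qquad q_\infty=q .$$

**Theorem 3 (Every width).** *Let $\mathcal S=[q]$, $r\le\bar r$ and $a\le\omega d$, where $1\le\omega\le\infty$. There is a feasible policy, using $O(q)$ operations per period, whose regret in both input models is $O(\bar r\sqrt{q_\omega T})$.*

**Theorem 4 (Lower bounds).** *There are absolute constants $c,C>0$ such that the following hold for $\mathcal S=[q]$ and $q\ge2$. They apply in the stochastic model to all feasible policies, including fractional ones that know $\mathcal P$.*

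1. *If $16\le\omega\le\infty$ and $T\ge Cq_\omega$, some instance with $r\le\bar r$ and $a\le\omega d$ forces regret at least $c\bar r\sqrt{q_\omega T}$.*
2. *If $p\in(1,2]$ and $T\ge Cq$, some instance with $\mathbb Er^p\le M^p$ forces regret at least $cMq^{1-1/p}T^{1/p}$.*

An i.i.d. sequence is a mixture of randomly ordered multisets. Hence part 1 also bounds the worst-case regret in the random permutation model.

## 6 Constant Stochastic Regret via Recentering

Fix points $s_1,\dots,s_q$ whose evaluations determine the elements of $\mathcal F$, and use the coordinates $e_j=e(s_j)/d(s_j)$. Then $d=\mathbf 1$ and $K\subseteq\mathbb R_+^q$. In this section and its proofs, $\|\cdot\|$ is the Euclidean norm in these coordinates. The population dual objective is
$$f(w)=\langle w,d\rangle+\mathbb E(r-\langle w,a\rangle)^+ .$$

**Assumption 2 (Linear error bound).** There are a known $\lambda>0$ and an unknown $w^\star\in K^*$ such that $f(w)-f(w^\star)\ge\lambda\|w-w^\star\|$ for all $w\in K^*$.

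**Remark 2.** Assumption 4 of Anonymous (2026) imposes this bound, with a constant $\lambda_0$, on $f+\rho\|w\|^2$ in unnormalized coordinates, where $\rho\le1/T$ and $r\le\bar r$. Since $\rho\|w^\star\|^2\le\bar r$, the regularizer has gradient of norm at most $2\sqrt{\bar r/T}$ at $w^\star$. Taking directional derivatives and using convexity gives our Assumption 2 with $\lambda=\lambda_0/(2\max_j(d_\Phi)_j)$, provided $T\ge16\bar r/\lambda_0^2$.

The next algorithm may spend ahead of schedule, by an allowance that grows until mid-horizon and then shrinks to zero. It regularizes prices toward a running average of earlier prices. Rewards are measured in units of $\bar r$, and $\chi(u)=u-\log(1+u)$.

> **Algorithm 2: Recentered pricing**
>
> **Input:** $T$, $d$, and parameters $0<\mu\le G$. Set $\theta=\mu/13$, $\eta=2G^2/\theta^2$ and $\hat w_1=0$. For $t=1,\dots,T-1$:
>
> 1. Set $y_t=\theta\min\{t,T-t\}$ and $\psi_t(w)=\eta\,\chi(y_t\|w-\hat w_t\|/\eta)$.
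> 2. Define $\Psi_t(Q)=\inf_{w\in K^*}\{\langle w,Q\rangle+\psi_t(w)\}$, and let $w_t$ attain $\Psi_t(Q_t)$.
> 3. Set $x_t=\mathbf 1\{r_t>\Psi_t(Q_t)-\Psi_t(Q_t-a_t)\}$.
> 4. Update $\hat w_{t+1}=\hat w_t+\frac2{t+1}(w_t-\hat w_t)$.
>
> Set $x_T=0$.

**Theorem 5 (Constant regret).** *Consider the stochastic model under Assumption 2, with $\mathbb Er\le\bar r$. In each case below Algorithm 2 is feasible, and the implied constant is absolute.*

1. *Suppose $\mathbb E[(r-\bar r)^+a]\le\bar r\,d$. This holds for every law of $a$ when $r\le\bar r$. With $\mu=\lambda/(4\sqrt q)$ and $G=4q$,*
$$\mathrm{Reg}_T=O(\bar r\,q^3/\lambda^2).$$
2. *Suppose $\mathbb E[\max\{1,r/\bar r\}\|a\|]\le G$, where $G\ge1$. With $\mu=\lambda$,*
$$\mathrm{Reg}_T=O(\bar r\,G^2/\lambda^2).$$

For bounded data, part 2 applies with $G=\omega\sqrt q$ and turns $O(q\log T)$ into $O(q)$. It pays $\lambda^{-2}$ where the earlier proof pays $\lambda^{-1}\log T$.

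When rewards and coefficients are both unbounded, some joint condition is necessary.

**Proposition 2.** *There is a one-constraint distribution that satisfies Assumption 2, has finite moments of every order below two, and forces every feasible policy to have regret $\Omega(\log T)$.*

## 7 Conclusion

Bounded coefficients are needed neither for $\sqrt T$ regret nor for constant regret under a linear error bound. In the worst case, removing them changes the dimension factor from $\sqrt{\log q}$ to $\sqrt q$.

Three limitations remain. We do not know whether the dependence on $q$ and $\lambda$ in Theorem 5 is optimal. Our proofs use nonnegativity of the coefficients. For a general space $\mathcal F$, the algorithms require integration or optimization over $K^*$, and we make no running-time claim there.

## A Related Literature

**Online linear programming.** Dual first-order methods attain $\sqrt T$ regret for bounded data (Balseiro et al., 2020; Li et al., 2023). Kesselheim et al. (2014), Agrawal & Devanur (2015) and Gupta & Molinaro (2016) obtain logarithmic dependence on the number of constraints when each request is small relative to the budget. For the special case of AdWords, Devanur & Hayes (2009) use a condition on the ratio of the optimum to the largest bid, similar in form to Remark 1.

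**Fast rates.** Gao et al. (2025) obtain $O(\log T)$ regret from a sharp dual with bounded data. For finitely many types, Chen et al. (2024) prove constant regret under nondegeneracy. Li & Zhang (2026) do so with a first-order policy and without nondegeneracy. Theorem 5 needs a unique sharp dual solution but allows arbitrary support.

**Barriers and online learning.** The first potential in Lemma 2 is, up to sign and normalization, the universal barrier (Nesterov & Nemirovskii, 1994; Güler, 1996). Bubeck & Eldan (2015) analyze such functions through log-concave distributions. The moment inequality in our proof comes from reliability theory (Barlow & Proschan, 1975). Barrier regularizers and local norms appear in online learning in Abernethy et al. (2008) and Foster et al. (2016). Cutkosky & Orabona (2018) center a learner at an average of its own iterates to exploit curvature.

**Sampling and lower bounds.** The comparison of sampling with and without replacement is due to Hoeffding (1963). Theorem 4 combines a multisecretary obstruction (Kleinberg, 2005; Arlotto & Gurvich, 2019) with constraints indexed by a hypercube, as in Agrawal et al. (2014).

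## B Omitted Proofs

### B.1 Proof of Lemma 1

Monotonicity is immediate, and concavity follows by mixing rules. Point evaluations span the dual of $\mathcal F$, so $\mathbb E[ah]\le b$ implies that $ah$ is integrable in $\mathcal F$.

For part 1, each request has marginal law $\mathcal P$. The rule $h(z)=T^{-1}\sum_t\mathbb E[x_t\mid(r_t,a_t)=z]$ therefore has consumption $\bar a$ and reward $\mathbb ER/T$.

Part 2 follows from $rh\le(r-\langle w,a\rangle)^++\langle w,a\rangle h$.

For part 3, write the constraints as $\mathbb E[\min\{a(s),k\}h]\le b(s)$ for all $s$ and $k$. The feasible rules then form a weak-star compact subset of $L^\infty(\mathcal P)$, on which $\mathbb E[rh]$ is continuous. So the supremum is attained.

Since $b$ is interior, $V$ has a supergradient $w$ at $b$, and $w\in K^*$ by monotonicity. Whenever $ah$ is integrable,
$$\mathbb E[rh]\le V(\mathbb E[ah])\le V(b)+\langle w,\mathbb E[ah]-b\rangle .$$
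Take $h=\mathbf 1\{r>\langle w,a\rangle,\ a\le kd\}$ and let $k\to\infty$. This gives the reverse of the inequality in part 2. ∎

### B.2 Proof of Lemma 2

The cone $K$ is closed, contains no line, and has nonempty interior. The same is therefore true of $K^*$.

If $Q\in\operatorname{int}K$, then $\langle w,Q\rangle\ge c\|w\|$ on $K^*$ for some $c>0$, so the integral is finite. If $Q\notin\operatorname{int}K$, some nonzero $w_0\in K^*$ has $\langle w_0,Q\rangle\le0$. The integral then diverges, because $K^*$ contains infinitely many disjoint translates of a ball along $w_0$.

Concavity follows from Hölder's inequality, and (P1) from a change of variables. Let $W$ have density proportional to $e^{-\langle w,Q\rangle}$ on $K^*$. Then $\nabla L(Q)=\mathbb EW\in K^*$.

For (P2), put $X=\langle W,a\rangle\ge0$, so that $\mathbb EX=u$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $F(x)=\mathbb P(X\ge x)$ is log-concave. Since $F(0)=1$, it follows that $F(x+y)\le F(x)F(y)$ for $x,y\ge0$. Thus
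$$\frac{\mathbb EX^k}{k!}=\int_{\mathbb R_+^k}F(x_1+\dots+x_k)\,dx\le u^k,\qquad\text{so}\qquad\mathbb Ee^X\le\frac1{1-u}.$$
Now $\mathbb Ee^X$ is the ratio of the integrals at $Q-a$ and at $Q$. Its finiteness gives $Q-a\in\operatorname{int}K$, and the bound gives (P2).

For the other two potentials, (P2) follows from $\prod_j(1-u_j)\ge1-\sum_ju_j$ for $u_j\in[0,1]$. Take $u_j=a_j/Q_j$ in the first case and the eigenvalues of $Q^{-1/2}aQ^{-1/2}$ in the second. The remaining properties are immediate. ∎

### B.3 Proof of Proposition 1

Feasibility follows from $a\le a'$. If $\mathbb E[ah]\le d$, then $\mathbb E[a'h]\le(1+2\epsilon)d$. So the rule $h/(1+2\epsilon)$ is feasible after the replacement. ∎

### B.4 Proof of Lemma 3

Write $g_t=\nabla L(Q_t)$, $u_t=\langle g_t,a_t\rangle$ and $\ell_t=L(Q_t)$. Acceptance implies $u_t<1$, so (P2) gives $Q_t^+>0$ by induction. Hence $d\le Q_t\le td$, and $\ell_t$ and $g_t$ are bounded for each $t$. Differentiating (P1) gives
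$$0\le\langle g_t,d\rangle\le\langle g_t,Q_t\rangle=\nu .\tag{2}$$

**Step 1: One period.** We claim that
$$r_tx_t+\eta_t\big(L(Q_t^+)-L(Q_t)\big)\ge(\tilde r_t-\eta_tu_t)^+ .\tag{3}$$
Both sides vanish on rejection. On acceptance, $e^{-r_t/\eta_t}<1-u_t\le1$. The logarithm has slope at least one on $(0,1]$, so by (P2) the left side is at least
$$\eta_t\big[\log(1-u_t)-\log e^{-r_t/\eta_t}\big]\ge\eta_t\big[1-u_t-e^{-r_t/\eta_t}\big]=\tilde r_t-\eta_tu_t .$$

**Step 2: Summation.** Put $\eta_0=0$ and $\delta_t=\eta_t-\eta_{t-1}$. Since $Q_{t+1}=Q_t^++d$, concavity gives $\ell_{t+1}-L(Q_t^+)\ge\langle g_{t+1},d\rangle$. By (2),
$$\sum_{t=1}^T\eta_t\langle g_{t+1},d\rangle\ge\sum_{t=1}^T\eta_{t-1}\langle g_t,d\rangle\ge\sum_{t=1}^T\langle w_t,d\rangle-\nu\eta_T .$$
Summation by parts gives $\sum_t\eta_t(\ell_{t+1}-\ell_t)=\sum_t\delta_t(\ell_{T+1}-\ell_t)$. Combining these facts with (3),
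$$R\ge\sum_{t=1}^T\big[\langle w_t,d\rangle+(\tilde r_t-\langle w_t,a_t\rangle)^+\big]-\nu\eta_T-\sum_{t=1}^T\delta_t(\ell_{T+1}-\ell_t).\tag{4}$$

**Step 3: The last sum.** Let $\bar Q=\mathbb EQ_{T+1}=d+T(d-\bar a)$. Jensen's inequality gives $\mathbb E\ell_{T+1}\le L(\bar Q)$.

For $\kappa\in(0,1]$, concavity gives $L(\kappa\bar Q)\le\ell_t+\kappa\langle g_t,\bar Q\rangle-\nu$. By (P1) and (2), this implies
$$L(\bar Q)-\ell_t\le\kappa T\langle g_t,d-\bar a\rangle+\nu\log(1/\kappa).$$
Since $1/p\in[1/2,1)$, we have $\eta_t/(2t)\le\delta_t\le\eta_t/t$. We may therefore choose $\kappa=\eta_t/(2T\delta_t)$, which lies in $[t/(2T),\,t/T]$. This gives
$$\delta_t\big(L(\bar Q)-\ell_t\big)\le\tfrac12\langle w_t,d-\bar a\rangle+\nu\delta_t\log(2T/t).$$
Extending $\eta$ to real arguments,
$$\sum_{t=1}^T\delta_t\log(T/t)\le\int_0^T\log(T/x)\,d\eta_x=p\,\eta_T .$$
Take expectations in (4). Since $d-\frac12(d-\bar a)=b$ and $1+\log2+p<4$, we obtain (1). ∎

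### B.5 Proof of Theorem 1

Put $\Gamma=M\nu^{1-1/p}T^{1/p}$ and $\epsilon_t=M(t/\nu)^{1/p-1}$. Then $4\nu\eta_T=2\Gamma$ and $\sum_{t\le T}\epsilon_t\le p\Gamma\le2\Gamma$. Assumption 1 gives $V(d)\le M$, so $\mathbb ER$ is finite by Lemma 1.

Let $V_t$ be the fluid value when each reward $r$ is replaced by $\eta_t(1-e^{-r/\eta_t})$. This replacement lowers $r$ by at most
$$\min\{r,\ r^2/(2\eta_t)\}\le r^p(2\eta_t)^{1-p}.$$
Since $b\le d$, Assumption 1 and Lemma 1 give
$$V_t(b)\ge V(b)-\epsilon_t,\qquad V(b)\ge\tfrac12V(d)+\tfrac12V(\bar a)\ge\tfrac12V(d)+\frac{\mathbb ER}{2T}.\tag{5}$$

The budget $b$ is deterministic, and $w_t$ depends only on earlier requests. By Lemma 1(2), the $t$-th summand of (1) is at least $V_t(b)$. Hence
$$\mathbb ER\ge\tfrac12TV(d)+\tfrac12\mathbb ER-4\Gamma,$$
which rearranges to the claim. Feasibility is part of Lemma 3. ∎

### B.6 Proof of Theorem 2

**Step 1: Subsampling.** Fix the multiset, an integer $n\le T$ and a budget $b$. For a multiplicity vector $N\in\mathbb R_+^T$, the value
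$$\phi(N)=\max\Big\{\sum_ir_iz_i:\ 0\le z\le N,\ \sum_ia_iz_i\le nb\Big\}$$
is concave in $N$. Let $N$ count $n$ draws with replacement, and complete its support uniformly at random to a set $U$ of size $n$. By symmetry, $U$ is uniform and $\mathbb E[N\mid U]=\mathbf 1_U$. Jensen's inequality gives
$$\mathbb E\phi(\mathbf 1_U)\ge\mathbb E\phi(N).\tag{6}$$

**Step 2: Regret.** Lemma 3 and (5) did not use independence, so both still hold. Fix $t$ and put $n=T-t+1$. Given the past, request $t$ is uniform on the set $U$ of the $n$ remaining requests. By Lemma 1(2), the $t$-th summand of (1) is at least $\mathbb E\phi(\mathbf 1_U)/n$, where $\phi$ uses the rewards damped with $\eta_t$.

These damped rewards and the budget $b\in[d/2,d]$ satisfy Assumption 1. Apply Theorem 1 to $n$ i.i.d. draws from the damped multiset. The offline value dominates the online reward, so $\mathbb E\phi(N)/n\ge V_t(b)-8\epsilon_n$. Now (1), (5) and (6) give
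$$\mathbb ER\ge\tfrac12TV(d)+\tfrac12\mathbb ER-2\Gamma-9\sum_{t\le T}\epsilon_t .$$
Hence $TV(d)-\mathbb ER\le40\Gamma$. ∎

### B.7 Proof of Theorem 3

If $\omega\ge q$, then $q_\omega\ge q\log2$, and Theorems 1 and 2 apply. If $T<q_\omega$, rejecting everything suffices. Otherwise normalize $d=\mathbf 1$ and $\bar r=1$, and set
$$\eta=\sqrt{T/q_\omega}\ge1,\qquad\tau=\eta\omega,\qquad\kappa=1+1/\eta,\qquad L(Q)=\sum_j\log(1-e^{-Q_j/\tau}).$$
This $L$ is concave, increasing and negative. Since $a_j/\tau\le1/\eta\le1$, we have $e^{a_j/\tau}-1\le\kappa a_j/\tau$. Therefore
$$\frac{1-e^{-(Q_j-a_j)/\tau}}{1-e^{-Q_j/\tau}}=1-\frac{e^{a_j/\tau}-1}{e^{Q_j/\tau}-1}\ge1-\kappa a_j\,\partial_jL(Q).$$
Multiplying over $j$ shows that (P2) holds with $u=\kappa\langle\nabla L(Q),a\rangle$.

Reject the first $n_0=\lceil\eta q_\omega\rceil$ requests. Afterwards, put $w_t=\eta\nabla L(Q_t)$ and $\tilde r_t=\eta(1-e^{-r_t/\eta})$, and accept exactly when $\tilde r_t>\kappa\langle w_t,a_t\rangle$. This keeps $Q_t^+>0$. The proof of (3) and concavity give
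$$r_tx_t+\eta\big(L(Q_t^+)-L(Q_{t-1}^+)\big)\ge\langle w_t,d\rangle+(\tilde r_t-\kappa\langle w_t,a_t\rangle)^+ .$$

Let $\hat V_t\le1$ be the fluid value at budget $d$ of the conditional law of request $t$, and let $h$ attain it. The positive part is at least $h/\kappa$ times its argument. So the right side has conditional mean at least
$$\frac{\hat V_t-1/(2\eta)}{\kappa}\ge\hat V_t-\frac3{2\eta}.$$

Also $e^{-n_0/\tau}\le\omega/(\omega+q)$, which gives $-L(n_0\mathbf 1)\le q\log(1+\omega/q)\le\omega\le q_\omega/\log2$. Summing over $t>n_0$ and using $L\le0$,
$$TV(d)-\mathbb ER\le n_0+\frac{3T}{2\eta}+\frac{\eta q_\omega}{\log2}+\sum_{t>n_0}\big(V(d)-\mathbb E\hat V_t\big).$$
The first three terms are $O(\sqrt{q_\omega T})$. The last sum vanishes in the stochastic model.

In the random permutation model, the stochastic bound and (6) give $V(d)-\mathbb E\hat V_t\le O(\sqrt{q_\omega/(T-t+1)})$. These terms also sum to $O(\sqrt{q_\omega T})$. ∎

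### B.8 Proof of Theorem 4

**Step 1: The instance.** Put
$$J=\lfloor\min\{\omega/16,\ q/2\}\rfloor,\qquad n=\lfloor\log_2(q/J)\rfloor,\qquad N=Jn .$$
Checking the cases $\omega\ge8q$ and $\omega<8q$ separately shows that $N=\Theta(q_\omega)$. Let $k_0\le k\le T/(8N)$, where $k_0$ is a large absolute constant.

Use the $J2^n\le q$ constraints $(g,s)\in[J]\times\{0,1\}^n$, and leave any others unused. Constraint $(g,s)$ has total budget $k\sum_j(1+s_j)$. There are $N$ types $(g,j)\in[J]\times[n]$. Type $(g,j)$ consumes $1+s_j$ of each constraint $(g,s)$ and nothing else.

In each period, the request is of a given type and is:

- *high*, with reward $2$, with probability $k/T$;
- *middle*, with reward $3/2$, with probability $\sqrt k/T$;
- *low*, with reward $1$, with probability $2k/T$.

With the remaining probability the request is null.

**Step 2: Separating the types.** Let $X_i$ be the accepted amount of type $i$, and write its reward as $X_i+U_i$. In group $g$, consider the constraint with $s_j=\mathbf 1\{X_{(g,j)}>k\}$. Summing these constraints over $g$ gives $\sum_i[X_i-k+(X_i-k)^+]\le0$. Hence
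$$R\le Nk+\sum_i\big[U_i-(X_i-k)^+\big].$$

Let $n_i$ count the arrivals of type $i$, and let $U_i^*$ be the largest possible $U_i$ subject to $X_i\le k$. Taking the best $k$ available units of each type is feasible, so
$$\mathrm{OPT}\ge Nk+\sum_i\big[U_i^*-(k-n_i)^+\big].$$
We have $\mathbb En_i\ge2k$ and $\operatorname{Var}n_i\le\mathbb En_i$. The inequality $(x-c)^+\le x^2/(4c)$ then gives $\mathbb E(k-n_i)^+\le1/2$. Therefore
$$\mathrm{Reg}_T\ge\sum_i\big(\mathbb E\Lambda_i-\tfrac12\big),\qquad\Lambda_i=U_i^*-U_i+(X_i-k)^+ .$$
Here $\Lambda_i\ge0$, because removing one accepted unit lowers $U_i$ by at most one.

**Step 3: One type.** Split the horizon after period $\lfloor T/2\rfloor$. Let $H_1,H_2$ count the high arrivals of type $i$ in the two halves, and let $m_1,m_2$ count the middle arrivals. Let $A\le m_1$ be the accepted amount of first-half middle requests.

- If $H_1+H_2\ge k$, then $U_i^*=k$ and $U_i\le X_i-A/2$. So $\Lambda_i\ge A/2$.
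- If $H_1+H_2+m_1+m_2\le k$, then all high and middle requests fit. So $\Lambda_i\ge(m_1-A)/2$.

For large $k_0$, Chebyshev's inequality shows that the first-half event
$$|H_1-k/2|\le\sqrt k,\qquad\sqrt k/4\le m_1\le\sqrt k$$
has probability at least $1/4$. On this event, the two cases above are implied respectively by the disjoint events
$$\{H_2\ge k/2+\sqrt k\}\qquad\text{and}\qquad\{H_2\le k/2-3\sqrt k,\ m_2\le\sqrt k\}.$$
These events are independent of the first half. By the Berry–Esseen theorem for $H_2$ and Chebyshev's inequality for $m_2$, each has probability at least an absolute constant $c_0>0$.

Thus $\mathbb E\Lambda_i\ge c_0\sqrt k/32$, and $\mathrm{Reg}_T=\Omega(N\sqrt k)$ for large $k_0$.

**Step 4: Parameters.** For part 1, take $k=T/(8N)$ and multiply the rewards by $\bar r/2$. The width is at most $2T/(kn)=16J\le\omega$.

For part 2, take $\omega=\infty$ and $k=k_0$, and multiply the rewards by $\frac M2\big(T/(4Nk_0)\big)^{1/p}$. A request is non-null with probability at most $4Nk_0/T$, so $\mathbb Er^p\le M^p$. ∎

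### B.9 Proof of Theorem 5

Normalize $\bar r=1$, which does not change $\lambda$, and assume $T\ge2$. By Lemma 1, $V:=V(d)=f(w^\star)\le1$. Letting $w$ tend to infinity along a ray in Assumption 2 gives
$$\langle w,d\rangle\ge\lambda\|w\|\qquad(w\in K^*).\tag{7}$$
Consequently $\|w^\star\|\le1/\lambda$, and $d+e\in\operatorname{int}K$ whenever $\|e\|<\lambda$. Applying (7) to a coordinate functional gives $\lambda\le1$. In both cases of the theorem, $\mu\le\lambda\le G$ and $\eta\ge4$.

**Step 1: Comparison rules.** We construct a function $H(r,a)$ with $\mathbb E[H\|a\|]\le G$ and the following property. For every $w\in K^*$ there is a rule $h$ with $h\max\{1,r\}\le H$ and
$$\langle w,d\rangle+\mathbb E[h(r-\langle w,a\rangle)]\ge V+\mu\|w-w^\star\|.\tag{8}$$

In case 2, take $H=\max\{1,r\}$ and $h=\mathbf 1\{r>\langle w,a\rangle\}$.

In case 1, put $\beta=\lambda/(2\sqrt q)$. For $\xi\in\{\pm1\}^q$, let $h^\xi$ attain $V(d+\beta\xi)$. Lemma 1(3) and Assumption 2 give
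$$\mathbb E[rh^\xi]=\min_{w\in K^*}\{f(w)+\beta\langle w,\xi\rangle\}=V+\beta\langle w^\star,\xi\rangle .$$
With $\xi$ uniform, define
$$h=\mathbb E_\xi\big[(1+\operatorname{sgn}\langle w^\star-w,\xi\rangle)\,h^\xi\big],\qquad H=2\max\{1,r\}\,\mathbb E_\xi h^\xi .$$
The weights in $h$ lie in $[0,2]$ and have mean one. So $h$ is a rule and $h\max\{1,r\}\le H$.

The left side of (8) is at least $V+\beta\,\mathbb E_\xi|\langle w^\star-w,\xi\rangle|$. Khintchine's inequality, in the form $\mathbb E_\xi|\langle z,\xi\rangle|\ge\|z\|/\sqrt3$, now gives (8).

Finally, $\mathbb E[a\,\mathbb E_\xi h^\xi]\le d$, so $\mathbb E[Ha_j]\le2+2\mathbb E[(r-1)^+a_j]\le4$ for each $j$. Hence $\mathbb E[H\|a\|]\le4q$.

**Step 2: Feasibility.** Put $y_0=y_T=0$, $\psi_0=0$ and $Q_0^+=0$, so that $\Psi_0(Q_0^+)=0$. Suppose $\Psi_{t-1}(Q_{t-1}^+)$ is finite. Since $\chi(u)\le u$, moving along rays gives $\langle w,Q_{t-1}^+\rangle+y_{t-1}\|w\|\ge0$ on $K^*$. By (7),
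$$\langle w,Q_t\rangle+y_t\|w\|\ge(\lambda-\theta)\|w\|\qquad(w\in K^*).\tag{9}$$

For $t<T$ we have $\psi_t(w)=y_t\|w\|-o(\|w\|)$, uniformly over bounded $\hat w_t$. Hence the minimizer $w_t$ exists and, by induction, has a deterministic bound. This justifies the expectations below. The acceptance rule keeps $\Psi_t(Q_t^+)$ finite, which continues the induction.

At $t=T$, inequality (9) says that $Q_T\in K$. Since $x_T=0$, the policy is feasible.

**Step 3: The cost of a request.** Put $D_t=\|w_t-\hat w_t\|$ and $\rho_t=\eta/y_t+D_t$. At distance $x$ from $\hat w_t$, the Hessian of $\psi_t$ has radial and tangential eigenvalues
$$\frac{\eta}{(\eta/y_t+x)^2}\qquad\text{and}\qquad\frac{\eta+y_tx}{(\eta/y_t+x)^2}.$$
At distance $z$ from $w_t$, the Hessian is therefore at least $\eta(\rho_t+z)^{-2}I$. Integrating twice and using first-order optimality of $w_t$, we obtain for all $w\in K^*$
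$$\langle w,Q_t\rangle+\psi_t(w)\ge\Psi_t(Q_t)+\eta\,\chi(\|w-w_t\|/\rho_t).$$

Let $C_t(a)=\Psi_t(Q_t)-\Psi_t(Q_t-a)$ and $Z=\|a\|^2\rho_t^2/\eta$. If $Z\le1$, then $z:=\|a\|\rho_t/\eta\le1/2$, and
$$C_t(a)-\langle w_t,a\rangle\le\eta\sup_{u\ge0}\{zu-\chi(u)\}=\eta\big(-z-\log(1-z)\big)\le\eta z^2=Z .$$
If $Z>1$, we use only $\langle w_t,a\rangle\ge0$. In both cases, the rule $h$ from Step 1 for $w=w_t$ satisfies
$$(r-C_t(a))^+\ge h(r-\langle w_t,a\rangle)-H\min\{1,Z\}.$$

With $n_t=\min\{t,T-t\}$, the choice $\eta=2G^2/\theta^2$ and the inequality $\min\{1,x^2\}\le x$ give
$$\min\{1,Z\}\le\min\Big\{1,\Big(\frac{2G\|a\|}{\theta^2n_t}\Big)^2\Big\}+\frac\theta G\|a\|D_t .$$
Let $e_t$ be the expectation of $H$ times the first term on the right. Since $\sum_{n\ge1}\min\{1,(x/n)^2\}\le2x$, and $H$ does not depend on $t$,
$$\sum_{t<T}e_t\le\frac{8G}{\theta^2}\,\mathbb E[H\|a\|]\le\frac{8G^2}{\theta^2}.\tag{10}$$
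By (8) and independence of the current request,
$$\langle w_t,d\rangle+\mathbb E\big[(r_t-C_t(a_t))^+\mid\text{past}\big]\ge V+\mu\|w_t-w^\star\|-\theta D_t-e_t .\tag{11}$$

**Step 4: Moving the regularizer.** The acceptance rule gives
$$r_tx_t+\Psi_t(Q_t^+)-\Psi_t(Q_t)=(r_t-C_t(a_t))^+ .$$
Using $w_t$ as a candidate in the infimum that defines $\Psi_{t-1}$,
$$\Psi_t(Q_t)-\Psi_{t-1}(Q_{t-1}^+)\ge\langle w_t,d\rangle+\psi_t(w_t)-\psi_{t-1}(w_t)\ge\langle w_t,d\rangle-\theta D_t-2\theta D_{t-1},$$
where $D_0=0$. The last step uses three facts: $\chi$ is 1-Lipschitz, $|y_t-y_{t-1}|\le\theta$, and $y_{t-1}\|\hat w_t-\hat w_{t-1}\|\le2\theta D_{t-1}$.

At the end, $\Psi_{T-1}(Q_{T-1}^+)\le\psi_{T-1}(0)\le\theta\|\hat w_{T-1}\|$. Put $A=\sum_{t<T}\|w_t-w^\star\|$. Summing over $t<T$ and applying (10) and (11),
$$\mathbb ER\ge(T-1)V+\mathbb E\Big[\mu A-4\theta\sum_{t<T}D_t-\theta\|\hat w_{T-1}\|\Big]-\frac{8G^2}{\theta^2}.\tag{12}$$

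**Step 5: The error bound pays for the movement.** The update gives $\hat w_{t+1}=\sum_{i\le t}\frac{2i}{t(t+1)}w_i$. Also $\sum_{t\ge i}\frac{2i}{t(t+1)}=2$. Hence
$$\sum_{t<T}\|\hat w_t-w^\star\|\le\|w^\star\|+2A,\qquad\sum_{t<T}D_t\le\|w^\star\|+3A,\qquad\|\hat w_{T-1}\|\le\|w^\star\|+A .$$
The bracket in (12) is therefore at least $(\mu-13\theta)A-5\theta\|w^\star\|\ge-1$. We conclude that
$$TV-\mathbb ER\le2+1352\,G^2/\mu^2 .$$
Substituting the two parameter choices proves the theorem. ∎

### B.10 Proof of Proposition 2

Take $d=2$. With probability $1/2$, let $(r,a)=(4,4)$. Otherwise let $(r,a)=(2X,X)$, where $\mathbb P(X>x)=x^{-2}$ for $x\ge1$. Before normalization,
$$f(w)=2w+2(1-w)^++(2-w)^+\ge3+|w-1|,\qquad f(1)=3 .$$
So Assumption 2 holds. Put $Y_t=r_t-a_t$. Then $\mathbb EY_t=1$ and $\mathbb Ea_t=3$.

**The offline value.** Serving requests of the second kind first shows that $\mathrm{OPT}=\min\{2T,\sum_ta_t\}+\min\{2T,\sum_tY_t\}$. Hence
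$$3T-\mathbb E\,\mathrm{OPT}=\mathbb E\Big(2T-\sum_ta_t\Big)^++\mathbb E\Big(\sum_tY_t-2T\Big)^+ .$$
The first term is $O(1)$ by Hoeffding's inequality, because $\min\{a_t,4\}$ has mean at least $5/2$.

For the second term, let $W$ be the centered sum of the variables $\min\{Y_t,T\}$. These have second moment $O(\log T)$ and fourth moment $O(T^2)$, so $\mathbb EW^4=O(T^3)$. The second term is at most
$$T\,\mathbb E(Y_1-T)^++\mathbb E(W-T)^+\le\tfrac12+\mathbb EW^4/T^3=O(1).$$

**The online value.** Let $B_n\ge0$ be the remaining budget when $n$ periods are left. Then
$$\Lambda:=3T-\mathbb ER=\mathbb EB_0+\mathbb E\sum_tY_t(1-x_t),\qquad\mathbb EB_n\le\Lambda+3n .$$
Feasibility forces $Y_t(1-x_t)\ge(Y_t-B_{T-t+1})^+$. Also $\mathbb E(Y_t-x)^+\ge1/(2+2x)$ for every $x\ge0$. Independence and Jensen's inequality give
$$\Lambda\ge\sum_{n=1}^T\frac1{2(1+\Lambda+3n)}\ge\frac16\log\frac{3T}{4+\Lambda}.$$
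Thus $\Lambda=\Omega(\log T)$, and $\mathrm{Reg}_T=\Lambda-O(1)=\Omega(\log T)$. ∎
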